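# Continuous-time trading under endogenous pricing: the critical number of securities is four

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a large investor who trades $n$ securities at the indifference prices of a market maker. The market maker's preferences are given by a $g$-expectation on a Brownian filtration, with a convex driver of at most quadratic growth. We show that the gains from finitely many trades extend continuously to bounded predictable strategies in every such market if and only if $n\le3$. For $n\le3$, neither a Markov structure nor smoothness is needed. For $n=4$ we construct a market with Gaussian payoffs and a smooth deterministic driver whose Hessian is uniformly as close as desired to that of exponential utility. In this market, arbitrarily small positions replicate, in the limit, every bounded claim on one Brownian factor over the first half of the trading period. In Markovian markets with a deterministic driver, constant volatility and Lipschitz data, the extension exists for every $n$.

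## 1 Introduction

This paper asks when a market with endogenous permanent price impact has a continuous-time limit. In the models of Bank and Kramkov [4], Fukasawa and Stadje [13] and Nguyen and Stadje [16], a large investor trades at the indifference prices of her counterparty. This rule determines her gains from finitely many trades. Hedging and utility maximization are then studied for general predictable strategies, whose gains must be obtained by a passage to the limit.

The minimal requirement for this passage is the *closability* property of [4, (1.2)]: vanishing positions should produce vanishing gains. As Bank and Kramkov point out, several exogenous impact models violate it. For a $g$-expectation market maker, it follows if the control $Z_t(y)$ of a family of backward stochastic differential equations (BSDEs) is continuous and suitably bounded in the position $y$. Nguyen and Stadje obtain this from their Assumption (B), under which they develop their theory of optimal investment. That assumption requires either a smooth Markovian model with further structural conditions, or a single security and a positively homogeneous driver. Whether it can be dropped turns out to depend on the number $n$ of securities.

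Our results are the following.

a) For $n\le3$, the continuous-time model exists for every convex driver that is Lipschitz or of quadratic growth, and for all payoffs and endowments in the usual domain of the $g$-expectation. The driver may be random and nondifferentiable (Theorem 3.1).

b) For $n=4$, and hence for all larger $n$, closability can fail. It does so for a random Lipschitz driver, and for deterministic $C^\infty$ drivers close to that of exponential utility. In both examples the payoffs are Gaussian (Theorem 4.1).

c) In the second example, the maximal expected utility under a position limit need not tend to the no-trade utility as the limit shrinks to zero. For utilities bounded above, this cannot happen when $n\le3$ (Corollary 4.3).

d) For a deterministic driver and Lipschitz functions of a diffusion with Lipschitz drift and constant volatility, the model exists for every $n$ (Theorem 3.3).

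The threshold has a geometric explanation. Risk aversion makes the price curve convex in the position. A convex function of $n$ variables has room for about $\varepsilon^{-n/2}$ independent local modifications of height $\varepsilon$. If these are revealed one at a time, the trader can visit each of them, and her gains acquire a quadratic variation of order $\varepsilon^{2-n/2}$. This count does not decide the critical case $n=4$. Nor does it cover the drift of the BSDE, which depends nonlinearly on the position and is the main difficulty for $n=3$.

The closest earlier results rely on differentiability in the parameter. Fukasawa and Stadje treat one security. They assume a measurable version of $Z$, and note that for smooth drivers and bounded data one is provided by [1]. For expected utility market makers, Bank and Kramkov [3] use Kunita's integral [14] together with either Sznitman's Sobolev embedding [18] or Malliavin differentiability. The smoothness needed for the embedding grows with the number of securities. Their results cover exponential utility for every $n$, the case in which Anthropelos, Robertson and Spiliopoulos [2] study optimal investment. For the stability of gains under exogenous transient impact, see [5].

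We use metric entropy in place of differentiability. Lemma A.1 is a continuous-time form of Neyman's bound [15] on the variation of a martingale of probabilities. Lemma A.2 combines it with Dudley's chaining [10]; related sequential bounds are in [6, 17]. We claim no novelty for these two tools. The entropy of convex functions was found by Bronshtein [8]. A similar threshold is known for Gaussian processes indexed by convex sets, where Dudley [11] also settled the critical dimension by a construction on many scales.

Section 2 sets up the model. Section 3 contains the positive results, and Section 4 the counterexamples and their consequences for utility maximization. Section 5 concludes. The longer proofs are in the appendix.

## 2 The model setting

### 2.1 The market and the Market Maker's evaluation

Let $(\mathcal F_t)_{t\le T}$ be the completed filtration of a $d$-dimensional Brownian motion $W$. We write $\mathbf E_t$ for conditional expectation and $\mathbb H^2$ for the predictable processes in $L^2(d\mathbf P\times dt)$. The closed ball of radius $R$ about the origin is $B_R$.

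Interest rates are zero. There are $n$ securities with terminal payoff $S=(S^1,\dots,S^n)$, and the Market Maker has an endowment $H_{\rm M}$. Her driver $g(t,\omega,z)$ is predictable and convex in $z$, with $g(t,0)=0$ and
$$|g(t,z)-g(t,z')|\le K(1+|z|+|z'|)\,|z-z'|.\tag{2.1}$$
We always assume one of the following.

**(HL)** $g$ is uniformly Lipschitz in $z$, and $H_{\rm M}$ and $S$ are square integrable.

**(Hg)** $|H_{\rm M}|$ and $|S|$ have exponential moments of all orders.

The Market Maker values a claim $H$ at $\Pi_t(H)$, where
$$H=\Pi_t(H)+\int_t^Tg(s,Z_s)\,ds-\int_t^TZ_s\,dW_s .$$
This BSDE has a unique solution, and the comparison theorem holds; see [12] for (HL) and [7] for (Hg). Uniqueness is among solutions for which $\sup_t|\Pi_t|$ has the integrability imposed on $H$. By comparison, $\Pi_t$ is concave.

### 2.2 Prices and gains

For $y\in\mathbb R^n$ put $u_t(y)=-\Pi_t(H_{\rm M}-yS)$, and let $Z(y)$ be the associated control. Then
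$$du_t(y)=-g(t,Z_t(y))\,dt+Z_t(y)\,dW_t,\qquad u_T(y)=yS-H_{\rm M}.\tag{2.2}$$
The field $u$ is convex in $y$ and continuous in $t$. Extending it from rational $y$ gives a jointly continuous version, which we fix. By the indifference rule, the Large Trader pays $u_t(y')-u_t(y)$ to change her position from $y$ to $y'$.

A strategy is *simple* if $\theta=\sum_{j<N}\vartheta_j\mathbf 1_{(\tau_j,\tau_{j+1}]}$, with stopping times $0=\tau_0\le\dots\le\tau_N=T$ and bounded $\mathcal F_{\tau_j}$-measurable $\vartheta_j$. Its gains at liquidation value are
$$\mathcal I_t(\theta)=\sum_{j<N}\big[u_{\tau_{j+1}\wedge t}(\vartheta_j)-u_{\tau_j\wedge t}(\vartheta_j)\big]-\big[u_t(0)-u_0(0)\big].\tag{2.3}$$
If $\theta$ takes finitely many values, (2.2) gives
$$\mathcal I_t(\theta)=\Pi_t(H_{\rm M})-\Pi_0(H_{\rm M})-\int_0^tg(s,Z_s(\theta_s))\,ds+\int_0^tZ_s(\theta_s)\,dW_s.\tag{2.4}$$

**Definition 2.1.** The market is *closable* if $\mathcal I_T(\theta^m)\to0$ in probability for all simple strategies $\theta^m$ with $|\theta^m|\le1/m$. It is *regular* if $Z$ has a jointly measurable version that is continuous in $y$ and satisfies
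$$\int_0^T\sup_{y\in B_R}|Z_t(y)|^2\,dt<\infty\quad\text{a.s., for every }R .$$

Regularity is enough to define continuous-time trading; compare [16, Proposition 2.2].

**Proposition 2.2.** *In a regular market, (2.4) extends (2.3) to all bounded predictable strategies. If $\theta^m$ are uniformly bounded and converge to $\theta$ in $d\mathbf P\times dt$-measure, then*
$$\sup_t|\mathcal I_t(\theta^m)-\mathcal I_t(\theta)|\to0\quad\text{in probability.}$$
*It is the only extension with this property. In particular, the market is closable.*

**Proof.** Pass to a subsequence converging almost everywhere. Dominated convergence gives $\int_0^T|Z_t(\theta^m_t)-Z_t(\theta_t)|^2dt\to0$ a.s. With (2.1), this proves the continuity of the right-hand side of (2.4).

The expressions (2.3) and (2.4) agree for finitely valued $\vartheta_j$, and hence for all $\vartheta_j$ by uniform approximation. Uniqueness holds because every bounded predictable process is a limit in measure of simple ones with the same bound. ∎

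## 3 Trading in continuous time

### 3.1 At most three securities

Put $\alpha=1/50$, and let $\|\cdot\|_{C^\alpha(B_R)}$ be the sum of the supremum norm and the Hölder seminorm.

**Theorem 3.1.** *Let $n\le3$ and let $d$ be arbitrary. Every market satisfying (HL) or (Hg) is regular. More precisely, $Z$ has a version with*
$$\int_0^T\|Z_t\|^2_{C^\alpha(B_R)}\,dt<\infty\quad\text{a.s., for every }R.\tag{3.1}$$
*If $H_{\rm M}$ and $S$ are bounded, this integral has finite expectation.*

**Remark 3.2.** For bounded $H_{\rm M}$ and $S$, the theorem and (2.1) give a rate. For strategies bounded by $R$,
$$\mathbf E\sup_t|\mathcal I_t(\theta)-\mathcal I_t(\theta')|\le C_R\|\theta-\theta'\|_\infty^{\alpha}.$$
We have not tried to optimize $\alpha$.

The proof splits $Z$ along a sequence of stopping times. One part represents martingales that end at convex functions, and is controlled by entropy. The other part comes from the drift. We control its second differences in $y$, using that those of $u$ are nonnegative. Neither estimate suffices alone in three dimensions, but a suitable choice of the stopping times at each spatial scale makes both summable.

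### 3.2 Markovian markets

The number of securities plays no role if the price curve depends on finitely many factors in a Lipschitz way.

**Theorem 3.3.** *Let $g$ be deterministic. Let $X$ solve $dX_t=\mu(t,X_t)\,dt+\sigma\,dW_t$ in $\mathbb R^k$ from a fixed initial point. Assume that $\sigma$ is a constant matrix, that $\mu$ is uniformly Lipschitz in the state, and that $\mu(\cdot,0)$ is bounded. If $H_{\rm M}$ and $S$ are Lipschitz functions of $X_T$, the market is regular for every $n$.*

This covers Assumption (B1) of [16], without its differentiability requirements and without any of its conditions i)–iv).

## 4 Markets with four securities

### 4.1 Failure of closability

Let $n=d=4$, $T=2$ and $H_{\rm M}=0$.

**Theorem 4.1.**

(a) *For every $\varepsilon\in(0,1)$ there are a deterministic, time-independent driver $g\in C^\infty(\mathbb R^4)$ and a standard Gaussian payoff vector $S$, independent of $\mathcal F_1$, with the following properties.*

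- *We have $g(z)=|z|^2/2$ on $B_{1/\varepsilon}$ and $|\nabla^2g-\mathrm{Id}|\le\varepsilon$ everywhere. All higher derivatives of $g$ are bounded.*
- *For every real-valued $\phi\in\mathbb H^2$ there are simple strategies $\theta^m$, vanishing after time $1$, such that $|\theta^m|\le1/m$ and*
$$\mathbf E\sup_{t\le1}\Big|\mathcal I_t(\theta^m)-\int_0^t\phi_s\,dW^1_s+\frac12\int_0^t\phi_s^2\,ds\Big|\longrightarrow0.\tag{4.1}$$

(b) *For $S=W_2-W_1$ there is a random convex driver, uniformly Lipschitz and $C^2$ in $z$, for which the second property holds with the term $\frac12\int_0^t\phi_s^2ds$ omitted.*

*Neither market is closable.*

Adding securities with zero payoff gives examples for every $n>4$. Together with Theorem 3.1, this proves that **all markets with $n$ securities are closable if and only if $n\le3$.**

**Remark 4.2.** Take the payoffs of part (a) and the exact exponential driver $|z|^2/2$. Then $u_t(y)=|y|^2/2$ for $t\le1$, so nothing can be gained or lost before time $1$.

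After the perturbation, let $\xi$ be a bounded functional of $(W^1_t)_{t\le1}$ with $\mathbf Ee^\xi=1$. Then $\log\mathbf E_te^\xi$ has the form appearing in (4.1), so $\xi$ is a limit of gains from vanishing positions. Every bounded claim on $(W^1_t)_{t\le1}$ is of this form after subtracting a constant, its replication price.

### 4.2 Expected utility maximization under position limits

Let $U:\mathbb R\to\mathbb R$ be increasing and concave. The Large Trader has initial capital $x_0$ and a bounded endowment $H_L$. For $\ell\ge0$ put
$$v(\ell)=\sup\big\{\mathbf E\,U(x_0+\mathcal I_T(\theta)+H_L):\ \theta\text{ simple},\ |\theta|\le\ell,\ \mathcal I(\theta)\text{ bounded}\big\}.$$

**Corollary 4.3.**

(i) *In a regular market, and in particular if $n\le3$, allowing predictable strategies does not change $v(\ell)$. If $U$ is also bounded above, then $v(0+)=v(0)$.*

(ii) *In the market of Theorem 4.1(a), we have $v(\ell)\ge\mathbf E\,U(x_0+\xi+H_L)$ for every $\ell>0$ and every $\xi$ as in Remark 4.2. If $U(x)=-e^{-x}$ and $H_L$ is a bounded function of $W^1_1$ that is not a.s. constant, then $v(0+)>v(0)$.*

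**Proof.** Suppose the gains of simple strategies converge, uniformly in probability, to a process bounded by $N$. Liquidate each strategy when its gains reach $\pm(N+1)$. The new strategies are simple, and their expected utilities converge by bounded convergence. This proves the first assertions of (i) and (ii).

The second assertion of (i) follows from closability and Fatou's lemma. For that of (ii), take $\xi=-H_L/2-\log\mathbf Ee^{-H_L/2}$. Then
$$v(\ell)\ge-e^{-x_0}\big(\mathbf Ee^{-H_L/2}\big)^2>-e^{-x_0}\,\mathbf Ee^{-H_L}=v(0).\qquad∎$$

## 5 Conclusion

With up to three securities, convexity and quadratic growth of the driver suffice to define continuous-time trading at indifference prices. From four securities on, some further assumption is necessary. Smoothness and uniform convexity of the driver are not enough, whereas a Lipschitz factor structure is.

Two cases remain open for $n\ge4$ and general payoffs. One is that of deterministic Lipschitz drivers, such as $\kappa|z|$. The other is that of quadratic drivers with bounded payoffs, the restriction imposed under (Hg) in [16]. Our quadratic example has Gaussian payoffs, while our Lipschitz example meets the integrability assumptions of [16] as they stand.

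## References

[1] S. Ankirchner, P. Imkeller and G. dos Reis. Classical and variational differentiability of BSDEs with quadratic growth. *Electron. J. Probab.* 12 (2007).

[2] M. Anthropelos, S. Robertson and K. Spiliopoulos. Optimal investment, derivative demand, and arbitrage under price impact. *Math. Finance* 31 (2021).

[3] P. Bank and D. Kramkov. On a stochastic differential equation arising in a price impact model. *Stochastic Process. Appl.* 123 (2013).

[4] P. Bank and D. Kramkov. A model for a large investor trading at market indifference prices. II: Continuous-time case. *Ann. Appl. Probab.* 25 (2015).

[5] D. Becherer, T. Bilarev and P. Frentrup. Stability for gains from large investors' strategies in M1/J1 topologies. *Bernoulli* 25 (2019).

[6] A. Block, Y. Dagan and A. Rakhlin. Majorizing measures, sequential complexities, and online learning. arXiv:2102.01729.

[7] P. Briand and Y. Hu. Quadratic BSDEs with convex generators and unbounded terminal conditions. *Probab. Theory Related Fields* 141 (2008).

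[8] E. M. Bronshtein. $\varepsilon$-entropy of convex sets and functions. *Siberian Math. J.* 17 (1976).

[9] P. Cheridito and K. Nam. BSDEs with terminal conditions that have bounded Malliavin derivative. *J. Funct. Anal.* 266 (2014).

[10] R. M. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *J. Funct. Anal.* 1 (1967).

[11] R. M. Dudley. Lower layers in $\mathbb R^2$ and convex sets in $\mathbb R^3$ are not GB classes. In *Probability in Banach Spaces II*, Lecture Notes in Math. 709 (1979).

[12] N. El Karoui, S. Peng and M. C. Quenez. Backward stochastic differential equations in finance. *Math. Finance* 7 (1997).

[13] M. Fukasawa and M. Stadje. Perfect hedging under endogenous permanent market impacts. *Finance Stoch.* 22 (2018).

[14] H. Kunita. *Stochastic Flows and Stochastic Differential Equations.* Cambridge University Press, 1990.

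[15] A. Neyman. The maximal variation of martingales of probabilities and repeated games with incomplete information. *J. Theoret. Probab.* 26 (2013).

[16] T. Nguyen and M. Stadje. Utility maximization under endogenous pricing. arXiv:2005.04312.

[17] A. Rakhlin, K. Sridharan and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields* 161 (2015).

[18] A.-S. Sznitman. Martingales dépendant d'un paramètre: une formule d'Itô. *C. R. Acad. Sci. Paris* 293 (1981).

## Appendix A. BMO and entropy estimates

Write
$$\|\phi\|_{\rm BMO}^2=\sup_\tau\Big\|\mathbf E_\tau\int_\tau^T|\phi_t|^2dt\Big\|_\infty,$$
where $\tau$ runs over stopping times. If $b\ge0$ and $\mathbf E_\tau\int_\tau^Tb_t\,dt\le c$ for all $\tau$, then
$$\mathbf E\Big(\int_0^Tb_t\,dt\Big)^2=2\,\mathbf E\int_0^Tb_t\,\mathbf E_t\Big[\int_t^Tb_s\,ds\Big]dt\le2c\,\mathbf E\int_0^Tb_t\,dt.\tag{A.1}$$

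For $F\in L^2$, let $DF\in\mathbb H^2$ be the integrand in $F=\mathbf EF+\int_0^TD_tF\,dW_t$. Let $Y$ be a compact metric space and $\|\cdot\|$ the supremum norm on $C(Y)$. For a random element $F$ of $C(Y)$, we say that $DF$ is *continuous* if $y\mapsto D[F(y)]$ has a predictable version with values in $C(Y;\mathbb R^d)$. Shannon entropy is denoted by $\mathrm{Ent}$.

**Lemma A.1.** *Let $G$ take countably many values in $C(Y)$, with $\|G\|\le\varepsilon$ and $\mathrm{Ent}(G)<\infty$. Then $DG$ is continuous and*
$$\mathbf E\int_0^T\|D_tG\|^2dt\le2\varepsilon^2\,\mathrm{Ent}(G).$$
*If $G$ takes at most $N$ values, then $\big\|\,\|DG\|\,\big\|^2_{\rm BMO}\le2\varepsilon^2\log N$.*

**Proof.** Let $f_i$ be the values of $G$. Put $p^i_t=\mathbf P(G=f_i\mid\mathcal F_t)$ and $b^i=D\mathbf 1_{\{G=f_i\}}$. Apply Itô's formula to $(p^i+\kappa)\log(p^i+\kappa)$ and let $\kappa\downarrow0$. This shows that $b^i=0$ a.e. on $\{p^i=0\}$, and that
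$$\mathbf E_\tau\int_\tau^T\frac{|b^i_t|^2}{p^i_t}\,dt=-2p^i_\tau\log p^i_\tau .$$
By Cauchy–Schwarz, $(\sum_i|b^i|)^2\le\sum_i|b^i|^2/p^i$. Hence $\sum_if_ib^i$ converges uniformly on $Y$, is a version of $DG$, and satisfies both bounds. ∎

Let $\mathcal N(\mathcal K,\varepsilon)$ be the least number of balls of radius $\varepsilon$ that cover $\mathcal K\subset C(Y)$.

**Lemma A.2.** *Let $F$ take values in $\mathcal K$, with $\|F\|\le a$. If the integral below is finite, then $DF$ is continuous and*
$$\big\|\,\|DF\|\,\big\|_{\rm BMO}\le12\int_0^a\sqrt{\log\mathcal N(\mathcal K,\varepsilon)}\,d\varepsilon .$$

**Proof.** Put $F_0=0$ and $N_k=\mathcal N(\mathcal K,a2^{-k})$. For $k\ge1$, fix a minimal cover by balls of radius $a2^{-k}$, and let $F_k$ be the centre of the first ball containing $F$. Then $F_k-F_{k-1}$ takes at most $N_k^2$ values and has norm at most $3a2^{-k}$. Lemma A.1 bounds its contribution by $6a2^{-k}\sqrt{\log N_k}$. Sum over $k$. ∎

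We will apply this with **Bronshtein's theorem** [8]: if $\mathcal K$ is a uniformly bounded and uniformly Lipschitz set of convex functions on a cube in $\mathbb R^n$, then
$$\log\mathcal N(\mathcal K,\varepsilon)\le C\varepsilon^{-n/2}.\tag{A.2}$$

## Appendix B. Proofs of Section 3

### Proof of Theorem 3.1

By adding securities with zero payoff, we may assume $n=3$.

**Step 1: localization.** Fix $R\ge1$ and $N>\max_{B_{2R+3}}|u_0|$. Stop $u$ when $\max_{B_{2R+3}}|u_t|$ reaches $N$, and set $Z=0$ afterwards. Since $g(t,0)=0$, the dynamics in (2.2) are preserved.

Almost surely, no stopping occurs once $N$ is large. For bounded $H_{\rm M}$ and $S$, comparison shows that one deterministic $N$ suffices. Continuous versions agree a.e. wherever two of them are defined. It is therefore enough to construct a version of the stopped field with
$$\mathbf E\int_0^T\|Z_t\|^2_{C^\alpha(B_R)}\,dt<\infty.\tag{B.1}$$

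By convexity, $u_t$ is now $2N$-Lipschitz on $B_{2R+2}$, which contains the cube $[-R-1,R+1]^3$. Below, $C$ depends only on $R,N,K,T$ and fixed smooth kernels.

For $y,y'\in B_{R+1}$ we have
$$\|Z(y)\|_{\rm BMO}\le C,\qquad\|Z(y)-Z(y')\|_{\rm BMO}\le C|y-y'|.\tag{B.2}$$
The first bound follows from Itô's formula for $e^{(4K+2)u(y)}$, because $|g(t,z)|\le K(1+2|z|^2)$.

For the second, put $a=2N|y-y'|$, $\delta Z=Z(y)-Z(y')$ and $b=K(1+|Z(y)|+|Z(y')|)$. Itô's formula for $(u(y)-u(y'))^2$ gives
$$\mathbf E_\tau\int_\tau^T|\delta Z|^2dt\le a^2+2a\,\mathbf E_\tau\int_\tau^Tb|\delta Z|\,dt\le a^2\big(1+2\|b\|^2_{\rm BMO}\big)+\frac12\,\mathbf E_\tau\int_\tau^T|\delta Z|^2dt .$$

**Step 2: a clock.** For $\rho\in(0,1]$, choose a $\rho$-net $Y_\rho$ of $B_{R+1}$ with at most $C\rho^{-3}$ points. Set
$$A_t=\int_0^t\Big(1+\sum_{y\in Y_\rho}|Z_s(y)|^2\Big)ds,\qquad\tau_j=\inf\{t:A_t\ge j\rho^2\}\wedge T,\qquad J_j=(\tau_j,\tau_{j+1}].$$
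By (B.2), $\mathbf EA_T\le C\rho^{-3}$. Comparing $y\in B_{R+1}$ with the nearest net point, we obtain
$$\sum_{j\ge0}\mathbf P(\tau_j<T)\le C\rho^{-5},\qquad\big\|(1+|Z(y)|)\mathbf 1_{J_j}\big\|_{\rm BMO}\le C\rho.\tag{B.3}$$

**Step 3: second differences of the drift.** Write $\Delta_ef(y)=f(y+e)+f(y-e)-2f(y)$. For $|e|\le r\le1/4$ and $y\in B_{R+1/2}$, put
$$\Gamma=\Delta_eu(y),\qquad\zeta=\Delta_eZ(y),\qquad\gamma=\Delta_e\big[g(\cdot,Z(\cdot))\big](y).$$
Then $d\Gamma=-\gamma\,dt+\zeta\,dW$. We claim that, with $\lambda=23/24$,
$$\int_{B_{R+1/2}}\mathbf E\int_0^T|\gamma_t|\,dt\,dy\le Cr^{1+\lambda}.\tag{B.4}$$

Convexity and the Lipschitz bound for $u$ give, pathwise,
$$0\le\Gamma_t\le Cr,\qquad\int_{B_{R+1/2}}\Gamma_t\,dy\le Cr^2.\tag{B.5}$$
For the second bound, write $\Gamma_t=h(y)-h(y-e)$ with $h=u_t(\cdot+e)-u_t$. We have $|h|\le Cr$, and the two integrals cancel except on a set of volume at most $Cr$.

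The subgradients of $g$ at $Z(y)$ are bounded by $\beta=K(1+2|Z(y)|)$. Convexity of $g$ therefore gives $\gamma\ge-\beta|\zeta|$. Hence $|\gamma|\le\gamma+2\beta|\zeta|$, and
$$\mathbf E\int_0^T|\gamma|\,dt\le\Gamma_0+2\,\mathbf E\int_0^T\beta|\zeta|\,dt.\tag{B.6}$$

Put $\nu=(1-\lambda)/2$ and $\eta=\nu/4$. Use the clock of Step 2 with a fixed $\rho_0$, independent of $r$, so small that $\|\beta\mathbf 1_{J_j}\|_{\rm BMO}\le\eta$. For a given $j$ and $\kappa>0$, define
$$w_t=1+\eta^{-2}\,\mathbf E_t\int_t^T\beta_s^2\mathbf 1_{J_j}(s)\,ds\in[1,2],\qquad\Phi=(\Gamma+\kappa)^\lambda w^\nu .$$
Let $a=\zeta/(\Gamma+\kappa)$, and let $b$ be the martingale integrand of $w$ divided by $w$. On $J_j$, the drift of $\Phi$ divided by $\Phi$ equals
$$-\frac{\lambda\gamma}{\Gamma+\kappa}-\frac{\nu\beta^2}{\eta^2w}+\frac12\big(|\lambda a+\nu b|^2-\lambda|a|^2-\nu|b|^2\big).$$
We have $|\lambda a+\nu b|^2\le(\lambda+\nu)(\lambda|a|^2+\nu|b|^2)$ and $1-\lambda-\nu=\nu$. So this drift is at most
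$$\lambda\beta|a|-\frac\nu2\big(\eta^{-2}\beta^2+\lambda|a|^2\big)\le(\lambda-4\sqrt\lambda)\,\beta|a|\le-\beta|a|.$$
Since $\Phi$ is bounded and nonnegative, it follows that
$$\mathbf E\int_{J_j}(\Gamma+\kappa)^{\lambda-1}\beta|\zeta|\,dt\le2\,\mathbf E\big[(\Gamma_{\tau_j}+\kappa)^\lambda\mathbf 1_{\{\tau_j<T\}}\big].$$
Using $\Gamma\le Cr$ and letting $\kappa\downarrow0$, we get
$$\mathbf E\int_{J_j}\beta|\zeta|\,dt\le Cr^{1-\lambda}\,\mathbf E\big[\Gamma_{\tau_j}^\lambda\mathbf 1_{\{\tau_j<T\}}\big].$$
By (B.5) and Jensen's inequality, $\int\Gamma_{\tau_j}^\lambda\,dy\le Cr^{2\lambda}$ pathwise. The clock does not depend on $y$. Integrating in $y$, summing over $j$ with (B.3), and using (B.6) proves (B.4).

**Step 4: splitting $Z$.** Now use the clock with an arbitrary $\rho$, and put $V_j(y)=\int_{J_j}g(t,Z_t(y))\,dt$. By (2.2),
$$u_{\tau_{j+1}}(y)+V_j(y)=u_{\tau_j}(y)+\int_{J_j}Z_t(y)\,dW_t .$$
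Thus $Z=Z'+Z''$, where
$$Z'(y)=\sum_j\mathbf 1_{J_j}D[u_{\tau_{j+1}}(y)],\qquad Z''(y)=\sum_j\mathbf 1_{J_j}D[V_j(y)].$$
By (2.1), (B.2) and (A.1), the maps $Z$ and $Z''$ are Lipschitz from $B_{R+1}$ to $\mathbb H^2$, and hence so is $Z'$. We choose jointly measurable versions. Convolution in $y$ is then a Bochner integral in $\mathbb H^2$, and it commutes with $D$.

By (2.1),
$$|\gamma|\le K\sum_\pm\big(1+|Z(y)|+|Z(y\pm e)|\big)\,|Z(y\pm e)-Z(y)|.$$
So (B.2), (B.3) and Cauchy–Schwarz give $\mathbf E_\tau\int_\tau^T|\gamma|\mathbf 1_{J_j}dt\le C\rho r$ for every $\tau$. Since $\Delta_eV_j(y)=\int_{J_j}\gamma\,dt$, (A.1) yields
$$\|\Delta_eZ''(y)\|_{\mathbb H^2}^2\le\sum_j\mathbf E|\Delta_eV_j(y)|^2\le C\rho r\,\mathbf E\int_0^T|\gamma|\,dt .$$
Together with (B.4), this gives
$$\int_{B_{R+1/2}}\|\Delta_eZ''(y)\|^2_{\mathbb H^2}\,dy\le C\rho\,r^{2+\lambda}.\tag{B.7}$$

**Step 5: one spatial scale.** Let $\varphi$ be an even smooth probability density supported in $B_1$, and let $\chi$ be any smooth function supported in $B_1$. Write $\varphi_r=r^{-3}\varphi(\cdot/r)$, and likewise $\chi_r$. Define
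$$\mathcal Qf=\chi_r*(\varphi_{r/2}-\varphi_r)*f\quad\text{on }B_R,$$
and let $\|\cdot\|$ be the supremum norm on $B_R$. We have
$$(\varphi_{r/2}-\varphi_r)*f=\frac12\int(\varphi_{r/2}-\varphi_r)(e)\,\Delta_ef\,de .$$
Consequently, with the probability measure $\pi(de)=\frac12(\varphi_{r/2}+\varphi_r)(e)\,de$,
$$\|\mathcal Qf\|\le Cr\,\mathrm{Lip}(f),\qquad\|\mathcal Qf\|^2\le Cr^{-3}\int\!\!\int_{B_{R+1/2}}|\Delta_ef(y)|^2\,dy\,\pi(de).$$
The second bound and (B.7) give
$$\mathbf E\int_0^T\|\mathcal QZ''_t\|^2dt\le C\rho\,r^{\lambda-1}.\tag{B.8}$$

By the first bound, $\|\mathcal Qu_{\tau_{j+1}}\|\le Cr$. The operator $\mathcal Q$ is bounded in the supremum norm, uniformly in $r$. So by (A.2), $\mathcal Qu_{\tau_{j+1}}$ takes values in a fixed set whose logarithmic covering numbers are at most $C\varepsilon^{-3/2}$. Lemma A.2 gives
$$\big\|\,\|D\mathcal Qu_{\tau_{j+1}}\|\,\big\|_{\rm BMO}\le C\int_0^{Cr}\varepsilon^{-3/4}\,d\varepsilon\le Cr^{1/4}.$$
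Summing over $j$ with (B.3),
$$\mathbf E\int_0^T\|\mathcal QZ'_t\|^2dt\le Cr^{1/2}\sum_j\mathbf P(\tau_j<T)\le C\rho^{-5}r^{1/2}.\tag{B.9}$$
The choice $\rho=r^{1/12}$ in (B.8) and (B.9) yields
$$\mathbf E\int_0^T\|\mathcal QZ_t\|^2dt\le Cr^{1/24}.\tag{B.10}$$

**Step 6: summing the scales.** Let $P_rf=\varphi_r*\varphi_r*f$. The operator $P_{r/2}-P_r$ has the form $\mathcal Q$, with $\chi=\varphi_{1/2}+\varphi$. So does $r\partial_i(P_{r/2}-P_r)$, with $\partial_i\chi$ in place of $\chi$. Since $\|f\|_{C^\alpha(B_R)}\le Cr^{-\alpha}(\|f\|+r\|\nabla f\|)$, (B.10) implies
$$\mathbf E\int_0^T\|(P_{r/2}-P_r)Z_t\|^2_{C^\alpha(B_R)}\,dt\le Cr^{1/24-2\alpha}.$$
The exponent is positive. Moreover, $P_{1/4}Z\in L^2(d\mathbf P\times dt;C^1(B_R))$ by (B.2). Hence $P_{2^{-k}}Z$ converges in $L^2(d\mathbf P\times dt;C^\alpha(B_R))$.

For each fixed $y$, it also converges to $Z(y)$ in $\mathbb H^2$, again by (B.2). The limit is therefore a version of $Z$ satisfying (B.1). ∎

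### Proof of Theorem 3.3

Fix $R$ and let $y\in B_R$. The terminal condition has a bounded Malliavin derivative, uniformly in $y$ and in the starting time and point of $X$. For a deterministic, locally Lipschitz driver, this bound also bounds the control [9]. Thus $|Z(y)|\le C$.

By the Markov property, $u_t(y)=w(t,X_t,y)$ for a deterministic function $w$ that is convex in $y$. Solutions of the factor equation started at $x$ and $x'$ differ pathwise by at most $C|x-x'|$. By comparison, $w$ is Lipschitz in $x$, uniformly in $t$ and $y\in B_R$.

For $\delta=2^{-l}T$, put
$$Z^\delta=\sum_j\mathbf 1_{(j\delta,(j+1)\delta]}\,Du_{(j+1)\delta}.$$
As in Step 4 above, $\|Z(y)-Z^\delta(y)\|^2_{\mathbb H^2}\le C\delta$. The field $Z^T$ is affine in $y$.

Consider an interval $(t-\delta,t+\delta]$ of the partition with mesh $2\delta$. On its second half, $Z^\delta-Z^{2\delta}$ vanishes. On its first half it equals $D[a(X_t,\cdot)]$, where
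$$a(x,y)=w(t,x,y)-\mathbf E\,w(t+\delta,X^{t,x}_{t+\delta},y).$$
The function $a$ is continuous in $y$ and uniformly Lipschitz in $x$. It is the expected integral of the driver over $(t,t+\delta]$, so $|a|\le C\delta$.

Let $X^{(i)}$ be $X_t$ rounded down to the grid $2^{-i}\delta\,\mathbb Z^k$. Since $\mathbf E|X_t|\le C$, we have $\mathrm{Ent}(X^{(i)})\le C(1+i+|\log\delta|)$. Write $a(X_t,\cdot)=\sum_{i\ge0}G_i$, with
$$G_0=a(X^{(0)},\cdot),\qquad G_i=a(X^{(i)},\cdot)-a(X^{(i-1)},\cdot).$$
Each $G_i$ is a function of $X^{(i)}$, and $\|G_i\|\le C2^{-i}\delta$ in $C(B_R)$. By Lemma A.1, $D[a(X_t,\cdot)]$ is continuous, and its squared norm in $L^2(d\mathbf P\times dt;C(B_R))$ is at most $C\delta^2(1+|\log\delta|)$.

Summing over the intervals,
$$\mathbf E\int_0^T\|Z^\delta_t-Z^{2\delta}_t\|^2dt\le C\delta(1+|\log\delta|).$$
Hence $Z^\delta$ converges in $L^2(d\mathbf P\times dt;C(B_R))$, and the limit is the required version. ∎

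## Appendix C. Proofs of Section 4

For functionals of $W^1$, we identify $DF$ with its first component. The following lemma is the step that requires dimension four.

**Lemma C.1.** *Let $\mathcal C\subset\mathbb R^4$ be a closed cube and let $\kappa,M,\eta>0$. There is a centred random function $F$, determined by $(W^1_t)_{t\le1}$, with the following properties. It takes finitely many values, all in $C_c^\infty(\operatorname{int}\mathcal C)$, and $\|F\|_{C^2}\le\kappa$. Outside a subset of $\Omega\times(0,1]$ of measure at most $\eta$,*
$$\max_yD_tF(y)\ge M,\qquad\min_yD_tF(y)\le-M .$$

**Proof.** It suffices to obtain the first inequality on the unit cube, with a bound on $\nabla^2F$ that is independent of $M$. We can then rescale, and put two copies with opposite signs in disjoint subcubes.

*Cubes and time intervals.* Consider the half-open triadic subcubes $Q$ of $[0,1)^4$. A cube of generation $k$ has side $\ell_Q=3^{-k}$ and $81$ children. Denote its central child by $Q^\circ$ and its lower corner by $y_Q$.

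Fix $\psi\in C_c^\infty((0,1)^4)$ equal to $1$ near $[1/3,2/3]^4$, and put
$$\psi_Q(y)=\ell_Q^2\,\psi\big((y-y_Q)/\ell_Q\big).$$
For a constant $c_0$, we have $|\nabla^2\psi_Q|\le c_0$ and $|\nabla^3\psi_Q|\le c_0/\ell_Q$ in Euclidean norms. On $Q^\circ$ we have $\psi_Q=\ell_Q^2$ and $\nabla^2\psi_Q=0$.

Assign to each $Q$ a time interval $J_Q$ of length $\ell_Q^4$. The unit cube receives $(0,1]$. The intervals of the children of $Q$ partition $J_Q$, and that of the central child comes first. Let $\xi_Q$ be the sign of the increment of $W^1$ over $J_{Q^\circ}$.

*The function.* Fix an integer $L\geq1$ and a threshold $b>c_0$. For $y\in Q$, put
$$A_Q(y)=L^{-1/2}\sum_{Q'\supsetneq Q}\xi_{Q'}\nabla^2\psi_{Q'}(y).$$
Only ancestors $Q'$ with $Q\not\subset Q'^\circ$ contribute to this sum. Their intervals $J_{Q'^\circ}$ are pairwise disjoint and lie to the left of $J_Q$. Thus the contributing signs are independent, and they are known when $J_Q$ begins.

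Let $\iota_Q=1$ if $\sup_{Q'}|A_{Q'}|\le b$ for all $Q'\supseteq Q$, and $\iota_Q=0$ otherwise. This indicator is also known when $J_Q$ begins. Define
$$F=L^{-1/2}\sum_{Q\text{ of generation}<L}\iota_Q\,\xi_Q\,\psi_Q .$$
Then $F$ is centred and takes finitely many values. Given $y$, let $Q$ be the smallest cube in this sum with $y\in Q$ and $\iota_Q=1$. Then
$$|\nabla^2F(y)|=\big|A_Q(y)+L^{-1/2}\xi_Q\nabla^2\psi_Q(y)\big|\le b+c_0.\tag{C.1}$$

*Stopping is rare.* For $t\in(0,1]$, let $Q_0\supset\dots\supset Q_L$ be the cubes with $t\in J_{Q_k}$, and let $y(t)$ be the centre of $Q_L$. The oscillation of $A_Q$ on $Q$ is at most $2c_0\sum_{j\ge1}3^{-j}=c_0$.

The sequence $A_{Q_k}(y(t))$ consists of partial sums of independent centred terms, with total variance at most $c_0^2$. Kolmogorov's inequality gives
$$\mathbf P(\iota_{Q_{L-1}}=0)\le\frac{c_0^2}{(b-c_0)^2}.$$
Choose $b$, independently of $L$, so that this is at most $\eta/3$.

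*The integrand is large.* By Brownian scaling, $D_t\xi_Q=9\ell_Q^{-2}h_Q(t)\mathbf 1_{J_{Q^\circ}}(t)$. When $t$ is uniform on $J_{Q^\circ}$, the variable $h_Q(t)$ has the law of
$$h=\sqrt{\frac{2}{\pi(1-s)}}\,\exp\Big(-\frac{(W^1_s)^2}{2(1-s)}\Big)>0$$
under $d\mathbf P\times ds$ on $\Omega\times(0,1)$. Also $D(\iota_Q\xi_Q)=\iota_QD\xi_Q$.

Call $k<L$ *central* if $Q_{k+1}=Q_k^\circ$. For such $k$ we have $\psi_{Q_k}(y(t))=\ell_{Q_k}^2$. Hence
$$D_tF(y(t))=9L^{-1/2}\sum_{k\text{ central}}\iota_{Q_k}h_{Q_k}(t).\tag{C.2}$$

Under $dt$, the events that $k$ is central are independent, each of probability $1/81$. For large $L$, there are therefore at least $L/100$ central indices, outside a set of measure $\eta/3$.

Choose $c>0$ such that $\{h<c\}$ has measure at most $\eta/600$. By Markov's inequality, at most $L/200$ central indices have $h_{Q_k}(t)<c$, outside a set of measure $\eta/3$.

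So (C.2) is at least $9c\sqrt L/200$ outside a set of measure $\eta$. Neither $c$ nor the bound (C.1) depends on $L$. Taking $L$ large completes the proof. ∎

### Proof of Theorem 4.1

**Step 1: functions near the origin.** Choose closed cubes $\mathcal C_m\subset B_{1/m}\setminus\{0\}$, $m\ge1$, such that:

- the cones $\{sy:s>0,\ y\in\mathcal C_m\}$ are pairwise disjoint and avoid the first coordinate axis;
- $\max_{\mathcal C_m}|y|<2\min_{\mathcal C_m}|y|$.

Let $F_m$ be given by Lemma C.1 for $\mathcal C_m$, with $M=2m$ and $\eta=1/m$. We take $\kappa$ so small that
$$\|F_m\|_{C^2}\le\frac1{4m},\qquad\big|\nabla^2\log(1+F_m)\big|\le\varepsilon2^{-m}.$$

**Step 2: the driver in (a).** Let $f_{m,j}$ be the finitely many values of $2^m\log(1+F_m)$. Choose pairwise distinct powers of two $\lambda_{m,j}\ge1$ with
$$\lambda_{m,j}\min_{\mathcal C_m}|y|\ge m/\varepsilon,\qquad\lambda_{m,j}\ge\|f_{m,j}\|_{C^m}.$$
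Define
$$g(z)=\frac{|z|^2}2+\sum_{m,j}\lambda_{m,j}^2\,f_{m,j}(z/\lambda_{m,j}).$$
The sets $\lambda_{m,j}\mathcal C_m$ are pairwise disjoint and locally finite. So $g$ is smooth and $|\nabla^2g-\mathrm{Id}|\le\varepsilon$. Also $g(z)=|z|^2/2$ on $B_{1/\varepsilon}$ and on the first axis. In particular, $g$ is convex and satisfies (2.1).

For $k\ge3$, the $k$-th derivatives of the terms with $m\ge k$ are bounded by $1$, and only finitely many other terms remain. So all higher derivatives of $g$ are bounded.

**Step 3: the payoffs in (a).** Put $\Lambda_m=\lambda_{m,j}$ on the event $\{2^m\log(1+F_m)=f_{m,j}\}$. With $t_m=2-2^{1-m}$, define
$$\sigma_t=\sum_m\Lambda_m\mathbf 1_{(t_m,\ t_m+2^{-m}\Lambda_m^{-2}]}(t),\qquad S=\int_1^2\sigma_t\,dW_t .$$
The intervals are disjoint, $\sigma$ is $\mathcal F_1$-measurable, and $\int_1^2\sigma_t^2dt=1$. Hence $S$ is standard Gaussian conditionally on $\mathcal F_1$, and (Hg) holds.

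On $[1,2]$, equation (2.2) is solved by
$$Z_t(y)=\sigma_ty,\qquad u_t(y)=y\int_1^t\sigma_s\,dW_s+\int_t^2g(\sigma_sy)\,ds .$$
In particular,
$$u_1(y)=\sum_m2^{-m}\Lambda_m^{-2}g(\Lambda_my),$$
which is a bounded functional of $W^1$.

On $[0,1]$, set $u_t(y)=\log\mathbf E_te^{u_1(y)}$. Its martingale integrand lies on the first axis, where $g(z)=|z|^2/2$. So it solves (2.2) there. The running supremum of $|u(y)|$ on $[0,2]$ has all exponential moments, and we have therefore found the unique solution.

Now let $y\in\mathcal C_m$, and suppose that $\Lambda_ky\in\lambda_{m',j}\mathcal C_{m'}$. Disjointness of the cones forces $m'=m$. The second condition in Step 1 then forces $\Lambda_k=\lambda_{m,j}$, and hence $k=m$. Consequently,
$$u_1(y)=\frac{|y|^2}2+\log(1+F_m(y)).$$
Writing $e_1$ for the first unit vector, we obtain
$$Z_t(y)=\frac{D_tF_m(y)}{1+\mathbf E_tF_m(y)}\,e_1,\qquad t\le1,\ y\in\mathcal C_m.\tag{C.3}$$

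**Step 4: the strategies.** The field (C.3) is continuous on the connected set $\mathcal C_m$. By Step 1, its range contains $[-m,m]e_1$ outside a set $E_m$ of measure at most $1/m$.

Let $y_1,y_2,\dots$ be dense in $\mathcal C_m$, and fix $k$. For $t\le1$, let $\tilde\theta^m_t$ be the first of $y_1,\dots,y_k$ satisfying
$$|Z_t(y_i)-\phi_te_1|<1/m .$$
Put $\tilde\theta^m_t=0$ if there is no such point, and also for $t>1$. Note that $Z(0)=0$.

As $k\to\infty$, the set where no such point exists decreases to a subset of $E_m\cup\{|\phi|>m\}$. For a suitable choice $k=k(m)$, we therefore have
$$\mathbf E\int_0^1|Z_t(\tilde\theta^m_t)-\phi_te_1|^2\,dt\longrightarrow0.\tag{C.4}$$

Each $\tilde\theta^m$ is predictable and takes finitely many values. It is thus a limit in measure of simple strategies that take the same values and vanish after time $1$. The corresponding controls are dominated by $\max_{i\le k}|Z(y_i)|\in\mathbb H^2$. Hence (C.4) also holds for suitable simple strategies $\theta^m$ with $|\theta^m|\le1/m$.

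These controls lie on the first axis. So (2.4), (C.4) and Doob's inequality give (4.1).

**Step 5: part (b).** Define
$$G(z)=\sqrt{1+|z|^2}-1+\sum_mF_m(z),\qquad g(t,z)=\mathbf 1_{\{t>1\}}G(z).$$
The summands have disjoint supports in $B_1$, and their $C^2$ norms tend to zero. On $B_1$, the Hessian of $\sqrt{1+|z|^2}$ is at least $2^{-3/2}\,\mathrm{Id}$, and $2^{-3/2}>1/4$. Thus $G$ is convex, $C^2$ and uniformly Lipschitz, with $G(0)=0$. It is $\mathcal F_1$-measurable, so $g$ is predictable.

For $S=W_2-W_1$, we have $Z_t(y)=y$ on $(1,2]$ and $u_1(y)=G(y)$. On $[0,1]$ the driver vanishes, so $Z_t(y)=D_tF_m(y)\,e_1$ for $y\in\mathcal C_m$. Step 4 now applies unchanged, and there is no drift term.

Finally, take $\phi=1$. In both markets, the terminal gains of $\theta^m$ converge to a nondegenerate Gaussian random variable although $|\theta^m|\le1/m$. Hence neither market is closable. ∎
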